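# Off-the-Grid Matrix Completion Below the Coupon Collector Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Completing an $n\times n$ low rank matrix from random entries takes order $n\log n$ samples, because every row must be observed. We ask what replaces this barrier when the samples are taken at known, randomly perturbed locations and modeled by trigonometric interpolation. For a matrix sampled from a Lipschitz function of finite rank, we prove that nuclear norm minimization has a sharp threshold at $(\pi/\theta)\,n\log n/\log\log n$ samples. Here $\theta$ measures the support of the factors of the function, and $\theta=1$ for analytic factors of any fixed rank. The threshold is the same for every fixed positive perturbation of up to one grid step. The order $n\log n/\log\log n$ persists for perturbations of $(\log n)^{-1/2+\gamma}$ grid steps, while order $n\log n$ is necessary for perturbations of $o((\log n)^{-1/2})$ grid steps. The upper bounds extend to incoherent matrices without smoothness.

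**Index Terms**

Matrix completion, nuclear norm relaxation, jittered sampling, Dirichlet kernel, Remez inequality, sharp threshold.

## I. Introduction

In matrix completion one sees a random set of entries of a low rank matrix $D\in\mathbb R^{n\times n}$ and must fill in the rest. The standard estimate is the matrix of least nuclear norm that fits the observations [5]. For a $\mu$-incoherent matrix of rank $r$, Ding and Chen [9] proved that $O(\mu r\log(2\mu r)\,n\log n)$ entries suffice. Hariri [4] and Yan et al. [8] recently reduced this to $O(\mu rn\log n)$, which matches the lower bound of Candès and Tao [6]. The logarithm is a coupon collector effect: with $(1-\epsilon)n\log n$ samples some row is never observed, and no method can succeed.

López, Kumar, Yılmaz and Herrmann [12] adapted the program to samples taken off the grid by inserting an interpolation operator into the constraint. Their guarantees rest on restricted isometry and do not cover completion. In their sparsest completion experiments, however, the reconstruction improved as the grid was perturbed and then leveled off, an effect they left unexplained. Later work [10], [11] proves that random deviations permit undersampling of sparse signals, and the general theory of incoherent matrix measurements [2] gives bounds of order $n\log^2n$. We know of no earlier result in which off-the-grid nuclear norm minimization needs fewer samples than completion on the grid.

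An off-the-grid sample involves every row and every column, so the coupon collector argument no longer applies. Indeed, $r(2n-r)+1$ generic samples determine $D$ among matrices of rank at most $r$, by [7]. What, then, replaces $n\log n$ for the convex program? The answer lies strictly between $n$ and $n\log n$.

### A. Irregular Entries

Let $n$ be odd and $[n]=\{1,\dots,n\}$. We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm on $\mathbb R^r$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

Lengths are measured in grid steps. Define
$$\mathbf K(x)=\frac{\sin\pi x}{n\sin(\pi x/n)},\qquad a(x)=(\mathbf K(x-k))_{k\in[n]}.$$
A vector $u$ and a matrix $X$ have the trigonometric interpolants $u(x)=a(x)^\top u$ and $X(x,y)=a(x)^\top Xa(y)$. The functions $u(x)$ form the space $\mathcal T$ of real $n$-periodic trigonometric polynomials of degree less than $n/2$.

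We use the sampling model of the experiments in [12]. Given an irregularity parameter $\rho\in[0,1]$, each entry $e=(k,\ell)$ is moved to
$$(x_e,y_e)=(k+\Delta_e,\ \ell+\Gamma_e),$$
where all $\Delta_e,\Gamma_e$ are independent and uniform on $[-\rho,\rho]$. The regularization operator of [12] is $\mathcal S(X)_e=X(x_e,y_e)$. Each entry is placed in the observed set $\Omega$ independently with probability $p$, so $N=pn^2$ is the expected number of samples. Put $\mathcal B(X)=\mathcal S(X)|_\Omega$. The estimate $D^\sharp$ is any solution of
$$\min_{X\in\mathbb R^{n\times n}}\|X\|_*\quad\text{subject to}\quad\|\mathcal B(X)-b\|_2\le\eta. \tag{1}$$

*Definition 1:* Program (1) *recovers* $D$ if, whenever $\|b-\mathcal B(D)\|_2\le\eta$, every solution satisfies $\|D^\sharp-D\|_F\le n\eta$. It *misses* $D$ if $D$ is not a solution for $b=\mathcal B(D)$ and $\eta=0$.

Recovery is thus exact when $\eta=0$. As in [12], $\eta$ accounts for both noise and interpolation error.

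### B. Contributions

Fix a function
$$\mathbf D(x,y)=\sum_{j=1}^r\mathbf f_j(x)\mathbf g_j(y),\qquad r\ge1,$$
where $(\mathbf f_j)$ and $(\mathbf g_j)$ are each linearly independent families of real Lipschitz functions on $[0,1]$. Let $\mathcal F$ and $\mathcal G$ be their spans, and set $D_0(k,\ell)=\mathbf D(k/n,\ell/n)$. Define
$$\theta=\min\big\{\operatorname{meas}\{\mathbf f\ne0\}:\ \mathbf f\in\mathcal F\cup\mathcal G,\ \|\mathbf f\|_2=1\big\}.$$
The minimum is attained by lower semicontinuity, so $0<\theta\le1$.

**Theorem I.1.** *Fix $\rho\in(0,1]$ and $\epsilon\in(0,1)$, and let*
$$N_*=\frac{\pi}{\theta}\cdot\frac{n\log n}{\log\log n}.$$

*(a) If $N\ge(1+\epsilon)N_*$, then w.h.p. (1) recovers $D_0$.*

*(b) If $N\le(1-\epsilon)N_*$, then w.h.p. (1) misses $D_0$.*

The convex program therefore needs a vanishing fraction of the samples that any method needs on the grid. Since $N_*$ does not involve $\rho$, we also ask how small the perturbation can be. The critical size is $(\log n)^{-1/2+o(1)}$.

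**Theorem I.2.** *Let $\rho\in[0,1]$ depend on $n$, and fix $\gamma\in(0,\frac12]$ and $\epsilon\in(0,1)$.*

*(a) If $\rho\ge(\log n)^{-1/2+\gamma}$ and $N\ge\frac{9}{\gamma\theta}\frac{n\log n}{\log\log n}$, then w.h.p. (1) recovers $D_0$.*

*(b) If $\rho=o((\log n)^{-1/2})$ and $N\le\frac{1-\epsilon}{2\theta}\,n\log n$, then w.h.p. (1) misses $D_0$.*

Section II states a more general upper bound and describes the mechanism. Section III gives examples, and Section V contains the proofs.

## II. Off-the-Grid Matrix Completion

### A. General Matrices

The upper bounds do not use smoothness. Let $D=U\Sigma V^\top$ be a compact singular value decomposition of rank $r$, and put
$$\mathbf U(x)=\sqrt n\,U^\top a(x),\qquad \mathbf V(y)=\sqrt n\,V^\top a(y).$$
Let $\nu$ be the law of $k+\Delta$, where $k$ and $\Delta$ are independent and uniform on $[n]$ and $[-\rho,\rho]$.

*Definition 2:* $D$ is *$(R,t_0,\theta)$-spread* if $|\mathbf U(x)|\le R$ for all $x$, if $\nu\{x:|\langle\mathbf U(x),\xi\rangle|\ge t_0\}\ge\theta$ for all unit vectors $\xi$, and if the same holds for $\mathbf V$.

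**Theorem II.1.** *Fix $r$ and $R,t_0,\theta,\zeta>0$. Assume one of the following.*

*(A) $\rho\in(0,1]$ is fixed and $\zeta>\pi$.*

*(B) $(\log n)^{-1/2+\gamma}\le\rho\le1$ for a fixed $\gamma>0$, and $\zeta>8/\gamma$.*

*If $D$ is a deterministic $(R,t_0,\theta)$-spread matrix of rank $r$ and $N\ge\frac\zeta\theta\frac{n\log n}{\log\log n}$, then w.h.p. (1) recovers $D$.*

With $R^2=\mu r$, the first condition in Definition 2 is the usual incoherence bound, imposed also between grid points. It implies the second condition with $\theta=(1-t_0^2)/R^2$, because $\int\langle\mathbf U,\xi\rangle^2d\nu=1$. Hence, for fixed $\mu$, $r$ and $\rho>0$, each such matrix is recovered w.h.p. once
$$N\ge(1+\epsilon)\,\pi\mu r\,\frac{n\log n}{\log\log n}. \tag{2}$$

### B. Bridging Gaps

The following informal calculation explains the constant when $\theta=1$. With $d=N/n$ samples per row, the longest run of empty rows has length $L\approx(\log n)/d$. A function in $\mathcal T$ can be about $e^{\pi L/2}$ times larger inside such a gap than outside it. A perturbation of $D$ hidden in the gap therefore leaks into the nearby samples with relative size $e^{-\pi L/2}$. Cancelling the leak on a row of $d$ samples costs about $\sqrt d\,e^{-\pi L/2}$ in nuclear norm, against a gain of order one. The two balance when $\pi L=\log d$, that is, when $d\log d=\pi\log n$.

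That large gaps obstruct random sampling of trigonometric polynomials is well known; see [14]. The growth rate for arbitrary patterns of gaps comes from the sharp Remez inequality of Tikhonov and Yuditskii [15].

The main difficulty is that, for $d=o(\log n)$, sampling is not a near isometry on the tangent space at $D$, as the usual proofs require. We keep the subgradient framework of [5] and replace the near isometry by an $\ell_1$ estimate. Its proof adapts the level set argument familiar from expander graphs.

## III. Examples

**Sums of Gaussians:** The synthetic data in [12] are a sum of six separable Gaussians. Nonzero analytic functions vanish only on null sets, so $\theta=1$ and the threshold is $\pi n\log n/\log\log n$.

**Plane waves:** Let $D(k,\ell)=\cos(2\pi(jk+j'\ell)/n)$ with integers $1\le j,j'<n/2$, and let $\rho=\frac12$. Then $\nu$ is uniform, and $\mathbf U(x)=\sqrt2(\cos,\sin)(2\pi jx/n)$ up to an orthogonal map. Theorem II.1 applies with any $\theta<1$. Thus $(\pi+\epsilon)n\log n/\log\log n$ samples suffice at all wavenumbers up to the Nyquist limit.

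**Localized factors:** Let $r=1$ and $\mu>1$. Take $\mathbf f_1=\mathbf g_1$ to be a steep trapezoid with $\|\mathbf f_1\|_2=1$ and $\|\mathbf f_1\|_\infty^2<\mu$, supported on an interior interval slightly longer than $1/\mu$. Its interpolants converge uniformly, so Theorem I.1(b) shows that the constant in (2) cannot be lowered.

These statements are asymptotic, and we report no experiments. The factor $\pi/\log\log n$ falls below one only near $n=10^{10}$. The theorems agree qualitatively with the gain and plateau observed in [12], but they do not predict its curves at $n=100$.

## IV. Conclusions

Random perturbation of the grid changes the order of the sample complexity of nuclear norm minimization, and any fixed amount of it yields the full leading order gain. Our results assume bounded rank and coherence. The lower bounds also use slowly varying singular vectors, so we do not claim that $\pi$ is the sharp constant for high frequency plane waves.

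## V. Proofs

Throughout, $n$ is large. Constants $C,c>0$ and all $o(1)$ terms depend only on the fixed parameters. Put $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and
$$\lambda=\log n,\qquad d=pn,\qquad q=\left\lceil\frac{\log\lambda}{\sqrt{\log\log\lambda}}\right\rceil,\qquad M=q^3.$$
For every constant $C$ we have $C^q=\lambda^{o(1)}$ and $q^{-q/2}=o(\lambda^{-C})$. Row and column indices are read modulo $n$.

Let $\partial$ be the matrix with $(\partial u)_k=u'(k)$. Parseval's identity and Taylor's theorem give $\|\partial\|\le\pi$ and
$$\langle a(x),a(x')\rangle=\mathbf K(x-x'),\qquad\sum_{k\in[n]}a(k+t)a(k+t)^\top=I,\qquad a(k+t)^\top=\sum_{j\ge0}\frac{t^j}{j!}a(k)^\top\partial^j. \tag{3}$$
Let $T=\{PV^\top+UQ^\top:P,Q\in\mathbb R^{n\times r}\}$. By the standard description of the subdifferential [5], the one-sided derivative of $\|\cdot\|_*$ at $D$ in the direction $H$ is
$$\langle UV^\top,H\rangle+\|\mathcal P_{T^\perp}H\|_*. \tag{4}$$

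### A. Proof of Theorem II.1

We state three lemmas. The first is deterministic.

**Lemma V.1.** *Let $1\le L\le C\log\lambda$ be an integer and let $\rho$ be as in (A) or (B). For $w\in\mathcal T^r$ put $\bar w_k=\max_{|t|\le\rho}|w(k+t)|$. There are numbers $E_k\ge0$ with $\sum_{k\in[n]}E_k\le\lambda^{-2}\|\bar w\|_1$ such that the following hold for every $k$.*

*(i) $|w(k+t)-w(k+t')|\le q^2\bar w_k|t-t'|/\rho+E_k$ for $|t|,|t'|\le\rho$.*

*(ii) For $\kappa\in(0,1)$, we have $|w(k+t)|\ge(\kappa/4)^q\bar w_k-E_k$ on a fraction at least $1-\kappa$ of $[-\rho,\rho]$.*

*(iii) If $\mathcal I$ is a set of at most $L$ integers, then*
$$\bar w_k\le\Lambda\max\{\bar w_i:|i-k|\le M,\ i\notin\mathcal I\}+E_k,$$
*where $\Lambda=\lambda^{o(1)}e^{\pi L/2}$ in case (A) and $\Lambda=\lambda^{o(1)}\rho^{-1}e^{8L}$ in case (B).*

We will prove that w.h.p.
$$\|H\|_F\le\tfrac n2\|\mathcal BH\|_2\quad\text{whenever}\quad\|D+H\|_*\le\|D\|_*. \tag{5}$$
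This implies recovery, since $\|\mathcal B(D^\sharp-D)\|_2\le2\eta$. Adding samples preserves (5), so we may assume $d=\zeta\lambda/(\theta\log\lambda)$. Set
$$L=\left\lfloor\frac{\lambda}{(1-2\kappa)\theta d}\right\rfloor=\left\lfloor\frac{\log\lambda}{(1-2\kappa)\zeta}\right\rfloor.$$
By the hypothesis on $\zeta$, we can fix $\kappa,\beta\in(0,\frac1{10})$ so small that
$$\Lambda\le\lambda^{1/2-5\beta}. \tag{6}$$

Next we color the entries. Let $\delta=\lambda^{-\beta/(4r+5)}$. Partition $[-1,1]^2\times\{\xi\in\mathbb R^r:|\xi|\le R\}^2$ into at most $\lambda^{\beta/2}$ Borel sets of diameter at most $\delta$, called colors. In each color $\tau$ choose a point $(\Delta_\tau/\rho,\Gamma_\tau/\rho,U_\tau,V_\tau)$. The color of an entry $e$ is the one containing $(\Delta_e/\rho,\Gamma_e/\rho,\mathbf U(x_e),\mathbf V(y_e))$. Let $A^\tau$ be the indicator matrix of the samples of color $\tau$, and let $W^\tau=A^\tau-\mathbb EA^\tau$.

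- Row $k$ is *atypical* if $|\sum_\ell W^\tau_{k\ell}|>\lambda^{1-\beta}$ for some $\tau$.
- A row is *starved* if, for some set of colors, its expected number of samples with those colors is at least $(1-\kappa)\theta d$ while the actual number is less than $d/q$.

Let $B$ be the set of atypical rows and $B_+$ the set of rows within distance $M$ of $B$. Define the same notions for columns, with sets $B'$ and $B'_+$.

**Lemma V.2.** *W.h.p. the following hold, also with rows and columns exchanged.*

*(i) Each row has at most $\lambda$ samples.*

*(ii) $\|W^\tau\|\le C\sqrt\lambda$ for every $\tau$.*

*(iii) Among any $2M+1$ consecutive rows, at most $L$ are starved.*

*(iv) Each column has at most $\lambda^{3\beta}$ samples in the rows of $B_+$.*

For $h\in\mathbb R^\Omega$, let $h_{k\cdot}$ and $h_{\cdot\ell}$ be its restrictions to a row and a column, and define
$$\|h\|_\diamond=\lambda^{-1}\|h\|_1+\lambda^{-3\beta}\Big(\sum_{k\in B_+}\|h_{k\cdot}\|_2+\sum_{\ell\in B'_+}\|h_{\cdot\ell}\|_2\Big).$$
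Let $g_e=d^{-1}\langle\mathbf U(x_e),\mathbf V(y_e)\rangle$ and $Y=\sum_{e\in\Omega}g_e\,a(x_e)a(y_e)^\top$.

**Lemma V.3.** *On the event of Lemma V.2, the following hold.*

*(i) $\|Y-UV^\top\|=o(1)$, and $\|\mathcal BZ\|_\diamond\le C\|Z\|_*$ for every matrix $Z$.*

*(ii) Every $X\in T$ satisfies $|\langle Y-UV^\top,X\rangle|\le o(1)\|\mathcal BX\|_\diamond$ and $\|X\|_F\le\lambda^{o(1)}\sqrt n\,\|\mathcal BX\|_\diamond$.*

*Proof of Theorem II.1.* Suppose $\|D+H\|_*\le\|D\|_*$, and write $H=X+Z$ with $X\in T$ and $Z\in T^\perp$. By convexity, (4) is nonpositive. Lemma V.3 then gives
$$\|Z\|_*\le\langle Y-UV^\top,X+Z\rangle-\langle Y,H\rangle\le o(1)\big(\|\mathcal BX\|_\diamond+\|Z\|_*\big)+\frac{R^2}d\|\mathcal BH\|_1.$$
Also $\|\mathcal BX\|_\diamond\le\|\mathcal BH\|_\diamond+C\|Z\|_*$. Since $\lambda/d=\lambda^{o(1)}$, both $\|Z\|_*$ and $\|\mathcal BX\|_\diamond$ are at most $\lambda^{o(1)}\|\mathcal BH\|_\diamond$. Therefore
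$$\|H\|_F\le\|X\|_F+\|Z\|_*\le\lambda^{o(1)}\sqrt n\,\|\mathcal BH\|_\diamond.$$
Finally, $|\Omega|\le n\lambda$, so Cauchy–Schwarz gives $\|h\|_\diamond\le3\lambda^{-3\beta}\sqrt n\,\|h\|_2$. This proves (5). □

### B. Proof of Lemmas V.1, V.2 and V.3

We use Bernstein's inequality and the following published facts.

*Markov and Remez inequalities* [13]. A polynomial $P$ of degree at most $q$ satisfies $\max|P'|\le q^2\rho^{-1}\max|P|$ on $[-\rho,\rho]$. Its maximum modulus on an interval is at most $(4/\kappa)^q$ times its supremum on any subset of relative measure at least $\kappa$.

*Derivative sampling* [3]. If $\mathbf h\in L^2(\mathbb R)$ is entire of exponential type at most $2\pi$, then $\mathbf h(x)=\sum_{i\in\mathbb Z}(\mathbf h(i)+(x-i)\mathbf h'(i))\operatorname{sinc}^2(x-i)$. In particular,
$$\|\mathbf h\|_\infty\le\sum_{i\in\mathbb Z}\big(|\mathbf h(i)|+|\mathbf h'(i)|\big). \tag{7}$$

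*Sharp Remez inequality* [15, Theorem 1.1]. Suppose a trigonometric polynomial of degree at most $j$ is bounded by one outside a subset of $[0,2\pi)$ of measure $s<2\pi$. Then it is bounded everywhere by $\mathfrak T_{2j}(\sec(s/4))\le\exp(2j\tan(s/4))$, where $\mathfrak T_{2j}$ is the Chebyshev polynomial.

Consequently, if $\mathbf h$ is entire of exponential type at most $\sigma$ and $O(x^{-2})$ on $\mathbb R$, and $S$ is a bounded set of measure at most $L$, then
$$\|\mathbf h\|_\infty\le e^{\sigma L/2}\sup_{\mathbb R\setminus S}|\mathbf h|. \tag{8}$$
Indeed, the $P$-periodization of $\mathbf h$ has degree at most $\sigma P/2\pi$ and differs from $\mathbf h$ by $O(P^{-2})$ on $[-P/2,P/2]$. Take $s=2\pi L/P$ and let $P\to\infty$.

*Proof of Lemma V.1.* Define
$$F_k=\sup_{j\ge0}\ \sup_{x\in\mathbb R}\frac{|w^{(j)}(x)|}{(2\pi)^j(1+|x-k|)^2},\qquad E_k=\lambda^{-4}F_k.$$
On a unit interval, the maximum of $|w^{(j)}|$ is at most the integral of $|w^{(j)}|+|w^{(j+1)}|$. Bernstein's inequality in $L^1$ and the bound $\int_0^n|\mathbf K|\le C\lambda$ therefore give
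$$\sum_kF_k\le C\sum_{j\ge0}(2\pi)^{-j}\int_0^n\big(|w^{(j)}|+|w^{(j+1)}|\big)\le C\int_0^n|w|\le C\lambda\sum_k|w(k)|.$$
This proves the bound on $\sum E_k$.

Fix $k$. Call a quantity *negligible* if it is at most $q^{-q/2}\lambda^{O(1)}F_k$; such quantities are at most $E_k$. Choose $x_0\in[k-\rho,k+\rho]$ and a unit vector $\xi$ so that $\phi=\langle w,\xi\rangle$ satisfies $\phi(x_0)=\bar w_k$. For $|i-k|\le M$, let $P_i$ be the Taylor polynomial of degree $q$ of $t\mapsto\phi(i+t)$. Its error on $[-1,1]$ is at most $(M+2)^2(2\pi)^{q+1}F_k/(q+1)!$, which is negligible.

The Remez inequality for $P_k$ gives (ii). The same error bound holds for every unit $\xi$, so Markov's inequality gives (i).

For (iii), let $m$ be the maximum in the statement and put
$$\mathbf h(x)=\phi(x)\operatorname{sinc}^q\big((x-x_0)/q^2\big).$$
This function has type at most $\sigma=\pi(1+1/q)$, and $\|\mathbf h\|_\infty\ge\bar w_k$. For $|x-k|\ge M$,
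$$|\mathbf h(x)|+|\mathbf h'(x)|\le CF_k|x-k|^2\big(q^2/|x-k|\big)^{q-1}.$$
This bound is negligible, and so is its sum over the integers in that range.

*Case (A).* For $|i-k|\le M$ and $i\notin\mathcal I$, the Remez inequality bounds $|P_i|$ on $[-1,1]$ by $(4/\rho)^qm$ plus a negligible term. The same bound thus holds for $|\mathbf h|$ outside $S=\bigcup_{i\in\mathcal I}[i-\frac12,i+\frac12]$. Now apply (8), noting that $(4/\rho)^qe^{\sigma L/2}=\lambda^{o(1)}e^{\pi L/2}$.

*Case (B).* Since $\sigma\le\frac72$, Bernstein's inequality gives $|\mathbf h|\ge\frac12\|\mathbf h\|_\infty$ within $\frac17$ of a maximum point. Hence there is $x_1$ with $|\mathbf h(x_1)|\ge\bar w_k/2$ and $\operatorname{dist}(x_1,\mathbb Z)\ge\frac17$. Set
$$\psi(x)=\prod_{i\in\mathcal I}\frac{\sin^2(\sigma_i(x-i))}{\sin^2(\sigma_i(x_1-i))},\qquad\sigma_i=\frac{\pi}{2\max(2L,|x_1-i|)}.$$
Then $\psi$ has type at most $\pi/2$, equals one at $x_1$, and has double zeros on $\mathcal I$. We have $|\sin(\sigma_i(x_1-i))|\ge\min(1,|x_1-i|/2L)$, and the $j$-th nearest integer to $x_1$ is at distance at least $j/7$. Therefore
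$$\|\psi\|_\infty\le\prod_{j=1}^L(14L/j)^2\le(14e)^{2L}\le e^{8L},\qquad\|\psi'\|_\infty\le2e^{8L}.$$
Apply (7) to $\mathbf h\psi$. The terms with $i\in\mathcal I$ vanish, and those with $|i-k|>M$ have negligible sum. For the rest, $|\phi(i)|\le m$, and $|\phi'(i)|=|P_i'(0)|$ is at most $q^2m/\rho$ plus a negligible term. Hence $\bar w_k\le CMq^2\rho^{-1}e^{8L}m+E_k$. □

*Proof of Lemma V.2.* (i) A row has more than $\lambda$ samples with probability at most $(ed/\lambda)^\lambda=o(1/n)$.

(ii) Consider an $n\times n$ matrix $W$ with independent centered entries bounded by one, whose variances sum to at most $d$ in each row and column. By [1, Corollary 3.12 and Remark 3.13], applied to its symmetric dilation,
$$\mathbb P(\|W\|>C\sqrt d+t)\le2ne^{-t^2/C}.$$
Take $t$ to be a large multiple of $\sqrt\lambda$ and sum over the colors.

(iii) A sum $S$ of independent Bernoulli variables satisfies
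$$\mathbb P(S<d/q)\le e^{d/\sqrt q}\,\mathbb Ee^{-\sqrt qS}\le\exp\big(d/\sqrt q-(1-e^{-\sqrt q})\mathbb ES\big).$$
There are at most $2^{\lambda^{\beta/2}}=e^{o(d)}$ sets of colors. So each row is starved with probability at most $\exp(-(1-\kappa-o(1))\theta d)$, independently of the other rows. By the choice of $L$, the probability that some window contains $L+1$ starved rows is at most
$$n\,2^{2M+1}\,n^{-(1-\kappa-o(1))/(1-2\kappa)}=o(1).$$

(iv) Fix a column $\ell$ and condition on it, assuming that it has at most $\lambda$ samples. An atypical row $k$ satisfies $|\sum_{\ell'\ne\ell}W^\tau_{k\ell'}|>\lambda^{1-\beta}-1$ for some $\tau$. These latter events are independent of each other and of column $\ell$. By Bernstein's tail bound, each has probability at most $\exp(-c\lambda^{1-2\beta})$.

At most $(2M+1)\lambda$ rows lie within distance $M$ of a sample in column $\ell$. If (iv) fails for $\ell$, at least $j=\lceil\lambda^{3\beta}/(2M+1)\rceil$ of them are atypical. This has probability at most
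$$\big((2M+1)\lambda\,e^{-c\lambda^{1-2\beta}}\big)^j\le\exp(-\lambda^{1+\beta-o(1)})=o(1/n).\qquad\square$$

*Proof of Lemma V.3.* For a family of functions $G_e(\Delta_e,\Gamma_e)$, write
$$[G]=\sum_{e\in\Omega}G_e-p\sum_{e\in[n]^2}\mathbb EG_e.$$
Here $\mathbb E$ integrates only the two arguments of $G_e$. The functions themselves may be chosen after seeing the samples, and the argument below is deterministic. We use three properties.

- If $|G_{k\ell}|\le b_k+b'_\ell$ with $b,b'\ge0$, then $|[G]|\le2\lambda(\|b\|_1+\|b'\|_1)$.
- If $G_e$ equals $G_e^\tau$ whenever $e$ has color $\tau$, then $[G]=\sum_\tau\sum_eW^\tau_eG^\tau_e$.
- Since $\mathbb EY=UV^\top$ by (3), every matrix $X$ satisfies $\langle Y-UV^\top,X\rangle=[g\,\mathcal S(X)]$.

(i) Let $u,v$ be unit vectors, and put $\hat u_k=\max_{|t|\le1}(|u(k+t)|+|u'(k+t)|)$. By (3), $\|\hat u\|_2\le C$, and likewise for $\hat v$. On color $\tau$, the quantity $d\,g_eu(x_e)v(y_e)$ differs from
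$$\langle U_\tau,V_\tau\rangle\,u(k+\Delta_\tau)\,v(\ell+\Gamma_\tau)$$
by at most $C\delta(\hat u_k^2+\hat v_\ell^2)$. The shifted vectors are again unit vectors, by (3). Hence
$$d\,|u^\top(Y-UV^\top)v|\le C\lambda\delta+R^2\sum_\tau\|W^\tau\|=o(d).$$

For the second claim it suffices to take $Z=uv^\top$. Then $|(\mathcal BZ)_{k\ell}|\le\hat u_k\hat v_\ell$, so $\|\mathcal BZ\|_1\le C\lambda$. Cauchy–Schwarz and Lemma V.2(iv) give
$$\sum_{k\in B_+}\hat u_k\Big(\sum_{\ell:(k,\ell)\in\Omega}\hat v_\ell^2\Big)^{1/2}\le C\lambda^{3\beta/2}.$$
The columns are treated in the same way.

(ii) The decomposition $X=XVV^\top+UU^\top X(I-VV^\top)$ gives $w,z\in\mathcal T^r$ with
$$X(x,y)=\langle w(x),\mathbf V(y)\rangle+\langle\mathbf U(x),z(y)\rangle,\qquad\int z\mathbf V^\top d\nu=0.$$
Write $h_e=X(x_e,y_e)=s_e+s'_e$ accordingly. Norms of $h,s,s'$ are taken over $\Omega$. Put
$$\Phi=\|\bar w\|_1+\|\bar z\|_1,\qquad\Phi_0=\sum_{k\in B}\bar w_k+\sum_{\ell\in B'}\bar z_\ell.$$
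By (3), $\|X\|_F\le\sqrt n\,\Phi$.

*Step 1: concentration.* We claim that
$$\big|[\,|h|\,]\big|+d\,\big|[gh]\big|\le C\lambda(q^2\delta\,\Phi+\Phi_0). \tag{9}$$
Let $\alpha^\tau_k=\langle w(k+\Delta_\tau),V_\tau\rangle$ and $\tilde\alpha^\tau_\ell=\langle U_\tau,z(\ell+\Gamma_\tau)\rangle$. If $(k,\ell)$ has color $\tau$, Lemma V.1(i) gives
$$|s_{k\ell}-\alpha^\tau_k|\le C(q^2\delta\,\bar w_k+E_k),\qquad|\alpha_k^\tau|\le R\bar w_k, \tag{10}$$
and similarly for $s'$ and $\tilde\alpha$. We may thus replace $h_e$ by $\alpha^\tau_k+\tilde\alpha^\tau_\ell$ and $dg_e$ by $\langle U_\tau,V_\tau\rangle$, at a total cost of $C\lambda q^2\delta\,\Phi$.

Let $\chi_\alpha$ be the indicator of the interval between $0$ and $\alpha$. Then
$$|\alpha+\tilde\alpha|=|\alpha|+|\tilde\alpha|-2\int_{\mathbb R}\chi_\alpha\chi_{-\tilde\alpha}.$$
In both brackets of (9), the terms that depend only on $(\tau,k)$ contribute at most
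$$C\sum_k\bar w_k\sum_\tau\Big|\sum_\ell W^\tau_{k\ell}\Big|\le C(\lambda^{1-\beta/2}\Phi+\lambda\Phi_0).$$
The same bound holds for the terms that depend only on $(\tau,\ell)$. For the remaining term, apply the spectral norm bound under the integral and then Cauchy–Schwarz:
$$\sum_\tau\Big|\int\sum_{k,\ell}W^\tau_{k\ell}\,\chi_{\alpha^\tau_k}\chi_{-\tilde\alpha^\tau_\ell}\Big|\le\sum_\tau\|W^\tau\|\,\|\alpha^\tau\|_1^{1/2}\|\tilde\alpha^\tau\|_1^{1/2}\le C\lambda^{(1+\beta)/2}\Phi.$$
Since $\lambda^{(1+\beta)/2}\le\lambda^{1-\beta/2}\le\lambda\delta$, this proves (9).

*Step 2: an $\ell_1$ lower bound.* We have $\int\mathbf U\mathbf U^\top d\nu=\int\mathbf V\mathbf V^\top d\nu=I$, so
$$w(x)=\int X(x,y)\mathbf V(y)\,d\nu(y),\qquad z(y)=\int\big(X(x,y)-\langle w(x),\mathbf V(y)\rangle\big)\mathbf U(x)\,d\nu(x).$$
Thus $\int(|w|+|z|)\,d\nu\le C\iint|X|\,d\nu\,d\nu$. Lemma V.1(ii) gives $n\int(|w|+|z|)\,d\nu\ge\lambda^{-o(1)}\Phi$. It follows that
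$$p\sum_e\mathbb E|h_e|=dn\iint|X|\,d\nu\,d\nu\ge\lambda^{1-o(1)}\Phi.$$
Combine this with (9). As $\delta$ is a fixed negative power of $\lambda$, the term $q^2\delta\,\Phi$ can be absorbed, and we get
$$\Phi\le\lambda^{o(1)}(\|h\|_\diamond+\Phi_0). \tag{11}$$

*Step 3: atypical rows.* Let $i$ be a row that is not starved. Consider the triples $(\ell,\Delta_{i\ell},\Gamma_{i\ell})$ for which
$$|s_{i\ell}|\ge t_0\big((\kappa/4)^q\bar w_i-E_i\big).$$
By Lemma V.1(ii) and Definition 2, they form a fraction at least $(1-\kappa)\theta$ of all triples. The set of colors that they take therefore has expected count at least $(1-\kappa)\theta d$ in row $i$. So at least $d/q$ samples in that row have one of these colors. Using (10) twice, each such sample satisfies $|s_{i\ell}|\ge\lambda^{-o(1)}\bar w_i-CE_i$. Hence
$$\bar w_i\le\lambda^{o(1)}\big(\lambda^{-1/2}\|s_{i\cdot}\|_2+E_i\big). \tag{12}$$
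Moreover, $|s'_{i\ell}|\le R\bar z_\ell$, so Lemma V.2(iv) gives
$$\sum_{i\in B_+}\|s_{i\cdot}\|_2\le\sum_{i\in B_+}\big(\|h_{i\cdot}\|_2+\|s'_{i\cdot}\|_1\big)\le\lambda^{3\beta}(\|h\|_\diamond+R\Phi). \tag{13}$$

For each $k\in B$, apply Lemma V.1(iii) with $\mathcal I$ the set of starved rows within distance $M$ of $k$. This is allowed by Lemma V.2(iii). Each $i\in B_+$ is used at most $2M+1$ times. Sum over $k$, use (6), (12) and (13), and repeat the argument for columns. The result is
$$\Phi_0\le\lambda^{-2\beta+o(1)}(\|h\|_\diamond+\Phi).$$
Together with (11), this gives $\Phi\le\lambda^{o(1)}\|h\|_\diamond$ and $\Phi_0\le\lambda^{-\beta}\|h\|_\diamond$. The bound on $\|X\|_F$ follows, and (9) gives $|[gh]|\le o(1)\|h\|_\diamond$. □

### C. Proof of Theorems I.1 and I.2

From now on $D=D_0$. After transposing if necessary, we assume that $\theta$ is attained in $\mathcal G$. Distances between indices, and between sample coordinates, are cyclic.

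**Lemma V.4.** *For each $\theta'\in(0,\theta)$ there are $R,t_0>0$ such that, for all large $n$ and all $\rho\in[0,1]$, the matrix $D_0$ has rank $r$ and is $(R,t_0,\theta')$-spread. Moreover, there is a unit vector $v$ in the range of $V$ such that:*

*(i) the set $J=\{\ell:\max_{|t|\le1}\sqrt n\,|v(\ell+t)|>\lambda^{-1}\}$ has at most $(\theta+o(1))n$ elements;*

*(ii) the vector $u=UV^\top v$ satisfies $\sqrt n\,u_k\ge\frac12$ on an interval of at least $cn$ rows.*

For entries $e=(k,\ell)$ and $e'=(k',\ell')$, put
$$\omega(e,e')=(1+|k-k'|)^{-1}(1+|\ell-\ell'|)^{-1}.$$
Distinct entries are *linked* if $\omega(e,e')\ge n^{-1/3}$. Since $\sum_{e'}\omega(e,e')\le C\lambda^2$, each entry is linked to at most $C\lambda^2n^{1/3}$ others. A row $k_0$ is *clear* if no sample within $\lambda^6$ rows of $k_0$ is linked to another sample.

**Lemma V.5.** *Let $d\le C\lambda$ and $\rho\in[0,1]$. W.h.p., for every clear row $k_0$ and every $h\in\mathbb R^\Omega$ with $|h_{k\ell}|\le(1+|k-k_0|)^{-2}$, there is a matrix $Z$ with $\mathcal BZ=h$ and $\|Z\|_*\le C\sqrt\lambda$.*

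*Proof of Theorems I.1 and I.2.* Both parts (a) follow from Theorem II.1 and Lemma V.4, with $\theta'$ close to $\theta$.

For the parts (b), a matrix that is missed remains missed when samples are removed. We may therefore take $N$ equal to its stated upper bound. The *block* at $k_0$ is the following set of rows.

- For Theorem I.1, it is $\{k_0-m,\dots,k_0+m\}$, where $m=\lceil(1+\epsilon)\log\lambda/(2\pi)\rceil$.
- For Theorem I.2, it is $\{k_0,k_0+1\}$.

A block is a *hole* if it has no samples in the columns of $J$. In the two cases, the probability of this is
$$(1-p)^{(2m+1)|J|}\ge n^{-1+\epsilon^2-o(1)}\qquad\text{and}\qquad(1-p)^{2|J|}\ge n^{-1+\epsilon-o(1)}.$$

Choose $n^{1-o(1)}$ disjoint blocks in the middle third of the interval from Lemma V.4(ii). The number of holes among them is binomial with mean tending to infinity, so w.h.p. it exceeds half its mean. Given that a block is a hole, its row $k_0$ fails to be clear with probability at most $C\lambda^8n^{4/3}p^2=o(1)$. By Markov's inequality, w.h.p. the number of such holes is less than half that mean. Thus some hole has a clear row $k_0$.

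We now hide a function $w\in\mathcal T$ in this hole. For Theorem I.1, let $\sigma=\pi(1-3/q)$ and
$$\mathbf w_0(x)=4e^{-\sigma m}\cos^2\Big(\frac\sigma2\sqrt{x^2-m^2}\Big)\operatorname{sinc}^2(x/q),\qquad w(x)=\sum_{j\in\mathbb Z}\mathbf w_0(x-k_0+jn).$$
The cosine is the classical limiting form of the Chebyshev extremals in [15]. The function $\mathbf w_0$ is integrable and entire of type less than $\pi$, so $w\in\mathcal T$ by Poisson summation. We have $\mathbf w_0(0)\ge1$ and $0\le\mathbf w_0(x)\le Cq^2(1+|x|)^{-2}$. For $|x|\ge m$, the upper bound gains the factor $e^{-\sigma m}=\lambda^{-(1+\epsilon)/2+o(1)}$.

For Theorem I.2, let $w(x)=\mathbf K(x-k_0)+\mathbf K(x-k_0-1)$. Here we use
$$|\mathbf K(x)+\mathbf K(x-1)|=\frac{|\sin\pi x|}{n}\left|\frac1{\sin(\pi x/n)}-\frac1{\sin(\pi(x-1)/n)}\right|\le\frac{C|\sin\pi x|}{|x|\,|x-1|},$$
together with $|\sin\pi(k+t)|\le\pi\rho=o(\lambda^{-1/2})$ for $|t|\le\rho$.

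In both cases $w(k)\ge0$ for all integers $k$, and $w(k_0)\ge1$. Also, for $|t|\le\rho$,
$$(1+|k-k_0|)^2\,|w(k+t)|\le\begin{cases}Cq^2&\text{for all }k,\\ o(\lambda^{-1/2})&\text{for }k\text{ outside the block.}\end{cases}$$

Let $X=\sqrt n\,wv^\top\in T$, where $w$ is identified with its vector of grid values. Every sample lies either in a row outside the block or in a column outside $J$. Hence
$$|(\mathcal BX)_{k\ell}|\le o(\lambda^{-1/2})(1+|k-k_0|)^{-2}.$$
Lemma V.5 gives $Z$ with $\mathcal BZ=\mathcal BX$ and $\|Z\|_*=o(1)$. On the other hand, Lemma V.4(ii) and $\sqrt n|u_k|\le R$ give
$$\langle UV^\top,X\rangle=\sqrt n\sum_ku_kw(k)\ge\tfrac12-O(q^2/n).$$
So $H=Z-X$ lies in the kernel of $\mathcal B$, and the derivative (4) is at most $-\langle UV^\top,X\rangle+2\|Z\|_*<0$. For small $t>0$, the matrix $D_0+tH$ is feasible and has smaller nuclear norm than $D_0$. □

### D. Proof of Lemmas V.4 and V.5

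*Proof of Lemma V.4.* Let $\mathbf f$ have Lipschitz constant at most $C$, and put $f_k=\mathbf f(k/n)$. We first show that the interpolant satisfies
$$|f(x)-\mathbf f(x/n)|\le\frac{C\lambda}n+\frac C{1+\min(x,n-x)},\qquad0<x\le n. \tag{14}$$
Let $S_j(x)=\sum_{k=1}^j\mathbf K(x-k)$, so that $S_n=1$. On an arc of indices that avoids $x$, the terms $\mathbf K(x-k)$ alternate in sign, and their moduli first decrease and then increase. Their sum is therefore bounded by the sum of the moduli of the two end terms. Apply this to $S_j$ if $x>j$, and to $1-S_j$ otherwise. For $1\le j<n$ we get
$$|S_j(x)-\mathbb 1_{x\le j}|\le\frac C{1+|x-j|}+\frac C{1+\min(x,n-x)}.$$
Summation by parts gives $f(x)=f_n-\sum_{j<n}(f_{j+1}-f_j)S_j(x)$. Replacing $S_j$ by the indicator turns the right side into $f_{\lceil x\rceil}$, and (14) follows.

Riemann sums of $\mathbf f^2$ converge uniformly on the unit spheres of $\mathcal F$ and $\mathcal G$. Thus $D_0$ has rank $r$. Each $\langle\mathbf U,\xi\rangle$ with $|\xi|=1$ is the interpolant of some $\mathbf f\in\mathcal F$ with $\|\mathbf f\|_2=1+o(1)$. Such $\mathbf f$ are uniformly bounded and uniformly Lipschitz, so (14) gives $|\mathbf U|\le R$.

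Take $\theta''\in(\theta',\theta)$. The sets $\{\mathbf f:\operatorname{meas}\{|\mathbf f|>3t\}>\theta''\}$, for $t>0$, form a nested open cover of the unit sphere of $\mathcal F$. By compactness, a single $t=t_0$ suffices. For each $\mathbf f$ above, at least $\theta''n$ indices $k$ then have $|\mathbf f(k/n)|\ge2t_0$. By (14), all but $O(\sqrt n)$ of them have $|f|\ge t_0$ on $[k-1,k+1]$. The same argument applies to $\mathbf V$, so $D_0$ is spread.

Let $\mathbf g\in\mathcal G$ attain $\theta$, and let $v$ be its normalized vector of samples. Suppose $\ell\in J$ and $\sqrt n\le\ell\le n-\sqrt n$. Then (14) gives $|\mathbf g(\ell/n)|\ge1/(2\lambda)$, so $\mathbf g$ has no zero on $[(\ell-1)/n,\ell/n]$. This proves (i).

Finally, $u$ is a unit vector in the range of $U$. Some coordinate has $\sqrt n|u_k|\ge1$, and consecutive values of $\sqrt n\,u_k$, for $1\le k\le n$, differ by $O(1/n)$. Changing the sign of $v$ if necessary gives (ii). □

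*Proof of Lemma V.5.* The following four events hold w.h.p.

1. Each row has at most $C\lambda$ samples, by the Chernoff bound.
2. No sample is linked to two others. The expected number of exceptions is at most $n^2p^3(C\lambda^2n^{1/3})^2=o(1)$.
3. For each $e$, the sum $S_e$ of $\omega(e,e')$ over the samples $e'\ne e$ not linked to $e$ is at most $3\lambda n^{-1/3}$. Indeed, $\mathbb E\exp(n^{1/3}S_e)\le\exp(Cp\lambda^2n^{1/3})\le2$, so each $e$ fails with probability at most $2n^{-3}$.
4. No two sample points are within $\lambda^{-2}$ in both coordinates. This is automatic for $\rho<\frac14$. Otherwise the expected number of such pairs is at most $Cn^2p^2\lambda^{-4}=o(1)$.

By (3), the Gram matrix $G=\mathcal B\mathcal B^*$ has entries $\mathbf K(x_e-x_{e'})\mathbf K(y_e-y_{e'})$, which are bounded in modulus by $C\omega(e,e')$. Write $G=G_0+G_1$, where $G_0$ keeps the diagonal and the linked pairs.

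By event 2, $G_0$ is block diagonal with unit diagonal and blocks of size at most two. Since $|\mathbf K(x)|\le1-c\min(1,|x|^2)$, event 4 bounds the moduli of its off-diagonal entries by $1-c\lambda^{-4}$. Hence $\|G_0^{-1}\|_{1\to1}\le C\lambda^4$. Event 3 gives $\|G_1\|_{1\to1}\le C\lambda n^{-1/3}$. So $G$ is invertible and $\|G^{-1}\|_{1\to1}\le C\lambda^4$.

Let $h^0$ agree with $h$ within $\lambda^6$ rows of $k_0$ and vanish elsewhere. Since $k_0$ is clear, $G_0h^0=h^0$. By event 1,
$$\|h-Gh^0\|_1\le\|h-h^0\|_1+\|G_1h^0\|_1\le C\lambda^{-5}.$$
Set
$$Z=\mathcal B^*h^0+\mathcal B^*G^{-1}(h-Gh^0),$$
so that $\mathcal BZ=h$. Each $a(x)a(y)^\top$ has nuclear norm one, so the second term has nuclear norm at most $C/\lambda$. For the first term, (3) gives
$$\mathcal B^*h^0=\sum_{i,j\ge0}\frac{(\partial^\top)^i\,H_{ij}\,\partial^j}{i!\,j!},$$
where $H_{ij}$ has entries $h^0_e\Delta_e^i\Gamma_e^j$ on $\Omega$ and zeros elsewhere. The nuclear norm of a matrix is at most the sum of the Euclidean norms of its rows. Therefore
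$$\|\mathcal B^*h^0\|_*\le e^{2\pi}\sum_k\|h^0_{k\cdot}\|_2\le C\sqrt\lambda.\qquad\square$$
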